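\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\EF}{\hat\theta_n^{(EF)}}
\newcommand{\QML}{\hat\theta_n^{(QML)}}
\newcommand{\LS}{\hat\theta_n^{(LS)}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\pf}[1]{\par\medskip\noindent{\sc #1.}}

\begin{document}

\begin{center}
{\bf\large Bias and deficiency of the estimating function estimator\\ for ARCH models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand{\abstractname}{}
\begin{abstract}
\noindent{\bf Abstract.} The closed-form estimating function (EF) estimator of an ARCH($p$) model has the same limit law as the quasi-maximum likelihood (QML) estimator, yet simulations have favoured it. This paper asks whether the advantage is real and how many observations it is worth. For innovations with all moments and a process with eight moments, we compute the difference of the mean square errors to order $n^{-2}$. The advantage is real when the ARCH effect is weak: under normality, the saving over maximum likelihood tends to $16(p+5)$ observations. It turns into an unbounded loss as the eighth moment of the process diverges. If the squared process has tail index $\kappa\in(2,4)$, the loss is $n^{2-\kappa/2+o(1)}$ observations. The gain comes from a hidden shrinkage, whose direction we determine. Under normality, a closed-form correction keeps the gain, strictly improves on the EF estimator and needs only six moments.
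\end{abstract}

\section*{1. Introduction}

The ARCH model of Engle (1982) is usually fitted by quasi-maximum likelihood (QML); see Francq and Zako\"{\i}an (2004). Since the squared observations follow a linear autoregression, there is also a closed-form method. One fits the autoregression by least squares (LS) and then refits it with weights taken from the first fit. This estimator was proposed by Bose and Mukherjee (2003). Chandra (2008) derived it from the estimating function (EF) theory of Godambe (1985). Both papers show that it has the limit law of the QML estimator, and both report that it does better in simulations. In Chandra's tables this happens even for normal innovations, where QML is maximum likelihood (ML). First-order theory can neither explain this advantage nor say when to expect it.

The closest earlier work concerns regression with nonrandom regressors. Rothenberg (1984) studied the second-order effect of estimated weights, and Carroll et al. (1988) showed how it depends on the initial estimator and on the number of refits. For conditionally heteroskedastic series, Linton (1997) gave a higher-order expansion of the QML estimator itself. The moment conditions imposed by an LS first stage are discussed by Fryzlewicz et al. (2008). We know of no second-order comparison of the EF and QML estimators. The regression results do not supply one, because in an ARCH model the errors feed back into the regressors, and the regressors have heavy tails even when the innovations are normal.

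The purpose of this paper is to make this comparison in terms of deficiency, the number of additional observations that one estimator needs to match another (Hodges and Lehmann (1970)). The LS stage has two effects. It flattens the fitted volatility, which is useful when the ARCH effect is weak. It also adds noise, whose variance is governed by the eighth moment of the process. We compute both effects and show that they can be separated.

Section 2 defines the estimators and compares their biases. Section 3 contains the results on deficiency. Section 4 evaluates them for some innovation distributions, and Section 5 gives the proofs.

\section*{2. Estimators and bias}

Consider the ARCH($p$) model
\begin{equation}
X_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=\theta_0^TY_{t-1},\qquad Y_t=(1,X_t^2,\ldots,X_{t-p+1}^2)^T,
\end{equation}
where $\theta_0=(\omega_0,\alpha_{01},\ldots,\alpha_{0p})^T$ and the $\varepsilon_t$ are i.i.d. with mean 0 and variance 1. We observe $X_{1-p},\ldots,X_n$. Put $e_t=\varepsilon_t^2-1$, $\nu=Ee_t^2$ and $\mu_k=Ee_t^k$. The following is assumed throughout.

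\head{Assumption 1}
\begin{itemize}
\item[(i)] $\theta_0$ is an interior point of a compact box $\Theta\subset(0,\infty)^{p+1}$.
\item[(ii)] $\varepsilon_t$ has all moments, and the support of $\varepsilon_t^2$ has at least three points.
\item[(iii)] $\{X_t\}$ is the strictly stationary non-anticipative solution of (1), and $EX_t^4<\infty$.
\end{itemize}

Write $\cU_n=n^{-1}\sum_{t=1}^n Y_{t-1}Y_{t-1}^T$ and, for $\theta\in\Theta$,
\[
G_n(\theta)=\frac1n\sum_{t=1}^n\frac{Y_{t-1}Y_{t-1}^T}{(\theta^TY_{t-1})^2},\qquad
T_n(\theta)=G_n(\theta)^{-1}\frac1n\sum_{t=1}^n\frac{Y_{t-1}X_t^2}{(\theta^TY_{t-1})^2}.
\]
Let $\Pi$ denote coordinatewise truncation to $\Theta$. The LS and EF estimators are
\[
\LS=\cU_n^{-1}\frac1n\sum_{t=1}^nY_{t-1}X_t^2,\qquad \EF=\Pi\,T_n(\Pi\LS).
\]
The truncations are inactive with probability tending to one. They keep the fitted variances positive and the mean square errors finite. If a matrix to be inverted is singular, the estimator is set to a fixed element of $\Theta$. The estimator $\QML$ minimizes $\sum_t\{\log(\theta^TY_{t-1})+X_t^2/\theta^TY_{t-1}\}$ over $\Theta$.

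The vector $r_t=Y_{t-1}/\sigma_t^2$ is bounded and satisfies $\theta_0^Tr_t=1$. Put $\cU=E(Y_tY_t^T)$ and $\Gamma=E(r_tr_t^T)$. The common asymptotic covariance matrix of the EF and QML estimators is $V=\nu\Gamma^{-1}$. Define
\begin{gather*}
a_t=\Gamma^{-1}r_t,\qquad g_t=\sigma_t^2\,\cU^{-1}Y_{t-1},\qquad u_t=g_t-a_t,\\
W[v]=E\{(r_t^Tv)a_tr_t^T\}\quad(v\in\mathbb R^{p+1}),\qquad K_t=2W[a_t]-2a_tr_t^T.
\end{gather*}
Here $a_te_t$ and $g_te_t$ are the summands in the linear expansions of the QML and LS estimators. The matrix $K_t$ measures the sensitivity of the former to the weights.

\head{Theorem 1.} {\it If $EX_t^6<\infty$, then $n(E\EF-E\QML)\to b$, where
\begin{equation}\label{bias}
b=\nu E(K_tu_t)=-2\nu\,\Gamma^{-1}E\bigl\{r_t\,(Y_{t-1}^T\cU^{-1}Y_{t-1}-r_t^T\Gamma^{-1}r_t)\bigr\}.
\end{equation}
Moreover $E(b^Tr_t)=0$ and $E(b^Tr_t/\sigma_t^2)>0$. If $p=1$, the entry of $b$ for $\omega$ is positive and the entry for $\alpha$ is negative.}

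\head{Remark 1.} A shift of $b/n$ in the parameter changes the conditional variance by the fraction $b^Tr_t/n$. This fraction has mean zero and is positively correlated with $1/\sigma_t^2$. In this sense the EF estimator always flattens the volatility relative to QML. The difference in parentheses in \eqref{bias} is that of the leverages of observation $t$ in the unweighted and weighted regressions.

\section*{3. Deficiency}

Let $\cM(\hat\theta)=E(\hat\theta-\theta_0)(\hat\theta-\theta_0)^T$. For the estimation of $c^T\theta_0$, $c\ne0$, define the deficiency of the EF estimator by
\[
d_n(c)=n\left\{\frac{c^T\cM(\EF)c}{c^T\cM(\QML)c}-1\right\}.
\]
Both risks are asymptotic to $c^TVc/n$, so $d_n(c)$ is measured in observations. A negative value favours the EF estimator. We call $c$ \emph{regular} if it is not a multiple of $Er_t$. Since $Er_t$ has positive entries, every single parameter and every nonzero combination of the lag coefficients is regular.

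A prime will denote a quantity computed from an independent copy of $Y_{t-1}$, and $E'$ the expectation over that copy. Put
\begin{align*}
b_Q&=-\sum_{k\ge1}E(a_kr_k^Ta_0e_0),\\
B&=2W[b]+2\nu E\{(r_t^Tu_t)a_tr_t^T\}-\nu E(K_t^2),\\
\varphi_t&=\nu K_tu_t-a_tr_t^Tb-\nu E'(K'g_tr_t^Tu'),\\
\Lambda&=b\,b_Q^T+BV+\sum_{k\ge1}E(\varphi_ka_0^Te_0)+(\mu_3-2\nu^2)E(K_tu_ta_t^T),\\
\Omega&=\tfrac12\nu^2E\{(K_tu'+K'u_t)(K_tu'+K'u_t)^T\}.
\end{align*}
The series converge geometrically, and all these quantities except $\Omega$ are finite under Assumption 1. The vector $b_Q/n$ is the leading bias of the QML estimator.

\head{Theorem 2.} {\it If $EX_t^8<\infty$, then
\[
n^2\{\cM(\EF)-\cM(\QML)\}\to D=bb^T+\Lambda+\Lambda^T+\Omega .
\]
Consequently $d_n(c)\to d(c)=c^TDc/c^TVc$.}

\medskip
The limit does not depend on $\Theta$. The next result gives its sign at the two ends of the region where it is defined. The innovation distribution is held fixed.

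\head{Theorem 3.} {\it {\rm(i)} Let $\alpha_{01},\ldots,\alpha_{0p}\to0$ with $\omega_0$ fixed. Then $D$ tends to a negative semidefinite matrix, and for every $c\neq0$ whose first entry is zero,
\begin{equation}\label{gain}
d(c)\to-8\left\{\frac{\mu_4}{\nu}-\frac{\mu_3^2}{\nu^2}+(p-2)\nu\right\}<0 .
\end{equation}
For normal innovations this limit is $-16(p+5)$.

{\rm(ii)} Let $\theta_0$ increase coordinatewise, through points with $EX_t^8<\infty$, to a point $\theta_*$ at which $EX_t^4<\infty=EX_t^8$. Then $d(c)\to+\infty$ for every $c$ that is regular at $\theta_*$.}

\medskip
Beyond this region the deficiency grows with the sample size. To describe it, let
\[
G(\theta)=EG_n(\theta),\qquad a_t(\theta)=\frac{G(\theta)^{-1}r_t}{(\theta^Tr_t)^2},\qquad
\chi(\theta)=\nu E\{c^Ta_t(\theta)-c^Ta_t\}^2 .
\]
Then $c^TVc+\chi(\theta)$ is the asymptotic variance of $c^TT_n(\theta)$ for a fixed $\theta$.

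\head{Theorem 4.} {\it Suppose that $P(X_t^2>y)=y^{-\kappa+o(1)}$ as $y\to\infty$, where $2<\kappa<4$. Then for every regular $c$,
\[
d_n(c)\sim\frac{n\,E\chi(\Pi\LS)}{c^TVc}=n^{2-\kappa/2+o(1)} .
\]}

\head{Remark 2.} Power tails are the rule for ARCH processes (Kesten (1973); Basrak et al. (2002)). If $p=1$, $\varepsilon_t$ has a density and $E(\alpha_{01}\varepsilon_t^2)^\kappa=1$ with $\kappa>0$, then $y^\kappa P(X_t^2>y)$ has a positive finite limit.

\medskip
We finally ask whether the gain can be kept without the loss. Put $\hat\theta_n^{[1]}=\EF$ and $\hat\theta_n^{[k+1]}=\Pi T_n(\hat\theta_n^{[k]})$. Let $\hat b_n$ be the last expression in \eqref{bias} with $\nu=2$, with $\hat\theta_n^{[3]}$ in place of $\theta_0$, and with sample means in place of all expectations, including those in $\cU$ and $\Gamma$. Define the closed-form estimator
\[
\hat\theta_n^{\sharp}=\Pi(\hat\theta_n^{[3]}+\hat b_n/n).
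\]

\head{Theorem 5.} {\it {\rm(i)} $n^2\{\cM(\hat\theta_n^{[3]})-\cM(\QML)\}\to0$.

{\rm(ii)} If the innovations are normal and $EX_t^6<\infty$, then
\[
n^2\{\cM(\hat\theta_n^{\sharp})-\cM(\QML)\}\to bb^T+\Lambda+\Lambda^T .
\]
The deficiency of $\hat\theta_n^\sharp$ thus has a finite limit, which also satisfies \eqref{gain}. If $EX_t^8<\infty$ and $c$ is regular, this limit is strictly smaller than $d(c)$.}

\head{Remark 3.} Part (i) is the familiar fact that a few iterations remove the influence of the initial estimator (Carroll et al. (1988); Robinson (1988)). Part (ii) follows an idea from higher-order efficiency theory for independent observations: an efficient estimator is improved by an ML estimator adjusted to have the same bias (Pfanzagl and Wefelmeyer (1978)). Theorem 3(i) does not conflict with that theory, because $b\neq0$.

\section*{4. Examples}

Table 1 evaluates the results for four standardized innovation distributions. For $p=1$, Theorem 2 applies when $\alpha_{01}<\alpha_*=(E\varepsilon_t^8)^{-1/4}$, and Theorem 4 applies when $\alpha_*<\alpha_{01}<\alpha_{**}=(E\varepsilon_t^4)^{-1/2}$.

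\begin{table}[htbp]
\centering
\caption{Observations saved by the EF estimator in the limit \eqref{gain}, and the thresholds for $p=1$}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc|c|cc}
\hline
Innovation&$\nu$&$\mu_3$&$\mu_4$&Saving&$\alpha_*$&$\alpha_{**}$\\\hline
Uniform&0.8&0.457&1.371&$6.4p-1.7$&0.577&0.745\\
Normal&2&8&60&$16p+80$&0.312&0.577\\
Logistic&3.2&29.26&548.6&$25.6p+651.5$&0.195&0.488\\
Double exponential&5&74&2193&$40p+1676.5$&0.141&0.408\\\hline
\end{tabular}
\end{table}

For the coefficient of a normal ARCH(1) model, the deficiency relative to ML starts at $-96$ and tends to $+\infty$ as $\alpha_{01}\uparrow105^{-1/4}$. At $\alpha_{01}=15^{-1/3}\approx0.405$ it is $n^{1/2+o(1)}$.

The savings are iterated limits, with $n\to\infty$ first, so they are not predictions for a given small sample. We have not located the points where $d(c)$ changes sign. The case $\kappa=4$ of Theorem 4 is not treated, and neither are Student innovations.

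\section*{5. Proofs}

For a function $f_t=f(Y_{t-1})$, write
\[
\bar f=\frac1n\sum_{t=1}^nf_te_t,\qquad \av f=\frac1n\sum_{t=1}^nf_t-Ef_t,\qquad f_t^\perp=f_t-E(f_tr_t^T)a_t ,
\]
entry by entry for vectors and matrices. Thus $f^\perp$ is the residual from the projection of $f$ on the entries of $r$. Since $E(a_tr_t^T)=E(g_tr_t^T)=I$, we have
\begin{equation}\label{orth}
u=g^\perp,\qquad K=-2(ar^T)^\perp,\qquad W[v_1]v_2=W[v_2]v_1 .
\end{equation}
In particular, the entries of $u$ and $K$ are orthogonal in $L^2$ to those of $r$ and $a$.

Call $f$ \emph{light} if it is a smooth function of $r_t$. Call it \emph{heavy} if it is a polynomial of degree at most two in $Y_{t-1}$ with light coefficients. As functions of $y=Y_{t-1}$, light functions are bounded with gradient $O(1/|y|)$, so heavy functions have gradient $O(|y|)$. The constants $C$ and $\rho<1$ may change from line to line.

Let $\mathcal A_t$ be the companion matrix with first row $\varepsilon_t^2(\alpha_{01},\ldots,\alpha_{0p})$. By Bougerol and Picard (1992),
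\[
S_t:=(X_t^2,\ldots,X_{t-p+1}^2)^T=\sum_{k\ge0}\mathcal A_t\cdots\mathcal A_{t-k+1}(\omega_0\varepsilon_{t-k}^2,0,\ldots,0)^T .
\]
Keeping the first $m$ terms defines $Y_t^{(m)}$. Then $f_t^{(m)}=f(Y_{t-1}^{(m)})$ depends only on $\varepsilon_{t-1},\ldots,\varepsilon_{t-m}$. The first lemma uses a standard projection argument; see Wu (2007).

\head{Lemma 1.} {\it Let $E|X_t|^{4q_0}<\infty$ with $q_0\ge1$. There is $q>q_0$ such that, for heavy $f$,
\[
\|f_t-f_t^{(m)}\|_q\le C\rho^m,\qquad \|\bar f\|_q+\|\av f\|_q\le Cn^{-\min(1/2,\,1-1/q)} .
\]
For light $f$ this holds for every $q\ge2$. If $q_0\ge2$, any finite collection of these averages, multiplied by $\sqrt n$, is asymptotically normal. The limiting covariances of the pairs $(\bar f,\bar h)$ and $(\av f,\bar h)$ are, respectively,
\begin{equation}\label{cov}
\nu E(f_th_t)\qquad\text{and}\qquad\sum_{k\ge1}E(f_kh_0e_0).
\end{equation}}

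\pf{Proof} The remainder of the series after $m$ terms is $\mathcal A_t\cdots\mathcal A_{t-m+1}S_{t-m}$. It tends to zero in $L^{2q_0}$ by dominated convergence. The vector $S_{t-m}$ is independent of the nonnegative matrix in front of it, and its mean has positive entries. Jensen's inequality therefore gives $E\|\mathcal A_m\cdots\mathcal A_1\|^{2q_0}<1$ for some $m$. By Assumption 1(ii) the same holds for some $q>q_0$. Submultiplicativity now gives $Y_t\in L^{2q}$ and $\|Y_t-Y_t^{(m)}\|_{2q}\le C\rho^m$. The first bound follows from the Cauchy--Schwarz inequality for heavy $f$, and from boundedness and the Lipschitz property for light $f$.

Let $\mathcal F_t=\sigma(\varepsilon_j:j\le t)$. Write $f_t-Ef_t$ as the sum over $k\ge1$ of $E(f_t|\mathcal F_{t-k})-E(f_t|\mathcal F_{t-k-1})$. For fixed $k$ these are martingale differences with $L^q$ norm $O(\rho^k)$. The $f_te_t$ are also martingale differences. Burkholder's inequality gives the second bound. If $q_0\ge2$, truncating the sum over $k$ reduces the last assertion to the central limit theorem for stationary ergodic martingale differences. The covariances follow by direct calculation. $\square$

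\medskip
If one of $f,h$ is light and the other is heavy, the series in \eqref{cov} converges geometrically under Assumption 1 alone. Indeed, $f_k^{(k-1)}$ is independent of $h_0e_0$, which has mean zero.

\head{Lemma 2.} {\it No nonzero quadratic form vanishes almost surely at $Y_t$. If $c$ is regular and $c^TK_tv=0$ almost surely, then $v$ is a multiple of $\theta_0$. There are a vector $\lambda$ and a constant $m_0$ such that
\begin{equation}\label{lambda}
\lambda^T\theta_0=0,\qquad \lambda^Tg_t=\sigma_t^2(X_{t-1}^2+\cdots+X_{t-p}^2-m_0).
\end{equation}}

\pf{Proof} Given the past, $X_t^2$ has at least three support points. So if a polynomial of degree at most two in $X_t^2$, with coefficients determined by the past, vanishes almost surely, its coefficients vanish. Induction over the lags proves the first claim. In particular, $\cU$ and $G(\theta)$ are positive definite.

If $c^TK_tv=0$, then \eqref{orth} gives $(c^Ta_t)(v^Tr_t)=w^Tr_t$ for some $w$. Multiplying by $\sigma_t^4$ and using the first claim, we obtain the polynomial identity
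\[
(c^T\Gamma^{-1}y)(v^Ty)=(w^Ty)(\theta_0^Ty).
\]
Hence $\Gamma^{-1}c$ or $v$ is a multiple of $\theta_0$. The former is excluded because $\Gamma\theta_0=Er_t$.

Finally, take $\lambda=\cU(-m_0,1,\ldots,1)^T$. The first entry of $\cU\theta_0$ is $E\sigma_t^2>0$, so $m_0$ can be chosen to make $\lambda^T\theta_0=0$. $\square$

\medskip
We measure the sampling errors by two random variables. Let $\tau$ be the sum of the suprema over $\Theta$ of the absolute centred sample means of the functions
\[
\log(\theta^Tr_t)+\frac{\varepsilon_t^2}{\theta^Tr_t}\qquad\text{and}\qquad\frac{\pi(r_t)e_t^i}{(\theta^Tr_t)^k},
\]
where $\pi$ is a monomial of degree at most four, $i\in\{0,1\}$ and $0\le k\le5$. Let
\[
\zeta=\tau+\Bigl|\frac1n\sum_{t=1}^n\sigma_t^2Y_{t-1}e_t\Bigr|+\sum_{\deg\pi\le2}|\av{\pi(r)YY^T}| .
\]
We use Lemma 1 together with Sobolev's inequality $\sup_\Theta|F|^k\le C\int_\Theta(|F|^k+|\nabla F|^k)$ for $k>p+1$. They give $\|\tau\|_k=O(n^{-1/2})$ for every $k$. With $q$ as in Lemma 1, H\"older's inequality then yields
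\begin{equation}\label{mom}
E(\tau^j\zeta^l)\le Cn^{-j/2-l\min(1/2,\,1-1/q)},\qquad j\ge0,\quad 0\le l<q .
\end{equation}
A bound such as $O(\tau\zeta)$ below holds for every sample, with a nonrandom constant.

\head{Lemma 3.} {\it Put $\hat h=\QML-\theta_0$ and $\Delta=\EF-\QML$. For every $\gamma\in[0,1]$,
\begin{gather*}
\hat h=O(\tau),\qquad \hat h=\bar a+O(\tau^2),\qquad \hat h=\bar a+h_2+O(\tau^3),\\
\Delta=O(\tau\zeta^\gamma),\qquad \Delta=\bar K\bar u+O(\tau\zeta^{1+\gamma}),\qquad \Delta=\bar K\bar u+\Delta_3+O(\tau\zeta^{2+\gamma}).
\end{gather*}
Here $h_2=(\bar K-\av{ar^T})\bar a$ and
\begin{align}
\Delta_3={}&-\av{ar^T}\bar K\bar u-\bar K\av{gr^T}\bar u\label{d1}\\
&-J(\bar a)\bar u-\bar K\av{ur^T}\bar a\label{d2}\\
&+2W[\bar a+\bar u]\bar K\bar u+2W[\bar u]\bar K\bar a-\bar K^2\bar a+3Q(\bar u,2\bar a+\bar u),\label{d3}
\end{align}
where $J(v)=\av{(r^Tv)K}$ and $Q(v_1,v_2)=\overline{\{a(r^Tv_1)(r^Tv_2)\}^\perp}$.}

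\pf{Proof} Since $X_t^2=\sigma_t^2(1+e_t)$,
\begin{equation}\label{T}
T_n(\theta)-\theta_0=G_n(\theta)^{-1}\frac1n\sum_{t=1}^n\frac{r_te_t}{(\theta^Tr_t)^2}.
\end{equation}
Fix a small $\epsilon_0>0$. If $\tau\le\epsilon_0$, the function \eqref{T} and its derivative are $O(\tau)$ on $\Theta$, so $T_n$ maps $\Theta$ into itself. The limiting QML criterion $E\{\log(\theta^Tr_t)+1/\theta^Tr_t\}$ is continuous and is minimized only at $\theta_0$. Thus $\tau\le\epsilon_0$ also forces $\QML$ to be interior, and its score equation reads $\QML=T_n(\QML)$.

It follows that $\hat h$ and $\Delta$ are $O(\tau)$ when $\tau\le\epsilon_0$. By compactness this also holds when $\tau>\epsilon_0$. Since $h_2=O(\tau^2)$ and $\Delta_3=O(\tau\zeta^2)$, it remains to prove the claims on $\hat h$ for $\tau\le\epsilon_0$, and the last claim on $\Delta$ for $\zeta\le\epsilon_0$ and $\gamma=1$.

Let $\tau\le\epsilon_0$. Evaluating \eqref{T} at $\QML$ gives $\hat h=\bar a+O(\tau^2)$. Put
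\[
R(f)=\frac1n\sum_{t=1}^nf_t(e_t-r_t^T\hat h),\qquad H(\theta)=R\bigl(a/(\theta^Tr)^2\bigr).
\]
For a polynomial $f$ of degree at most three in $r$, we have $R(f)=\overline{f^\perp}+O(\tau^2)$. Also $H(\theta)=\Gamma^{-1}G_n(\theta)\{T_n(\theta)-\QML\}$, and Taylor's formula gives
\begin{equation}\label{H}
H(\theta_0+h)=R(a)-2R(ar^T)h+3R\{a(r^Th)^2\}+O(\tau|h|^3).
\end{equation}
The left side vanishes at $h=\hat h$, so $R(a)=-\bar K\bar a+O(\tau^3)$. Since $R(a)=\bar a-(I+\av{ar^T})\hat h$, the expansion of $\hat h$ follows. Next, the identity $-2ar^T=K-2W[a]$ gives
\begin{equation}\label{J}
-2R(ar^T)=\bar K-J(\bar a)+2W[\bar K\bar a]+O(\tau^3).
\end{equation}

Now let $\zeta\le\epsilon_0$. Then $\LS\in\Theta$ and $\tilde h:=\LS-\theta_0=\bar a+\bar u+O(\zeta^2)$. For $\delta=\tilde h-\hat h$, the normal equations give $(I+\av{gr^T})\delta=R(u)+R(a)$. Hence
\begin{equation}\label{delta}
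\delta=\bar u-\av{ur^T}\bar a-\bar K\bar a-\av{gr^T}\bar u+O(\zeta^3).
\end{equation}
Subtracting \eqref{H} at $\hat h$ from \eqref{H} at $\tilde h$, we obtain
\[
\{I+\av{ar^T}-2W[\bar a+\bar u]+O(\zeta^2)\}\Delta=-2R(ar^T)\delta+3Q(\bar u,2\bar a+\bar u)+O(\tau\zeta^3).
\]
Insert \eqref{J} and \eqref{delta}, and solve for $\Delta$. $\square$

\pf{Proof of Theorem 1} Here Lemma 1 holds with some $q>3/2$, so \eqref{mom} gives $nE(\tau\zeta^{3/2})\to0$. By Lemma 3,
\[
nE\Delta=nE(\bar K\bar u)+o(1)=\nu E(K_tu_t)+o(1).
\]
By \eqref{orth}, $E(K_tu_t)=-2E(a_tr_t^Tu_t)$, which proves \eqref{bias}. Moreover, $E(b^Tr_t)=\theta_0^T\Gamma b=-2\nu E(r_t^Tu_t)=0$.

Put $M_k=E(\sigma_t^{-2k}Y_{t-1}Y_{t-1}^T)$, so that $M_0=\cU$ and $M_2=\Gamma$. The first entry of $\Gamma b$ is
\begin{equation}\label{tr}
E(b^Tr_t/\sigma_t^2)=2\nu\{\operatorname{tr}(M_2^{-1}M_3)-\operatorname{tr}(M_0^{-1}M_1)\}.
\end{equation}
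We apply twice the matrix Cauchy--Schwarz inequality used in Chandra (2008, Theorem 2). For $k=1,2$, let $z_t=(\sigma_t^{-2}I-M_kM_{k-1}^{-1})Y_{t-1}$. Then
\[
M_{k+1}-M_kM_{k-1}^{-1}M_k=E(\sigma_t^{2-2k}z_tz_t^T)\ge0.
\]
If this matrix were zero, the first entry of $z_t$ would give $1=(\theta_0^TY_{t-1})(v^TY_{t-1})$ for some $v$. By Lemma 2, $\theta_0^Ty$ would then divide the square of the first coordinate of $y$, which is false. Multiplying by $M_k^{-1}$ and taking traces gives $\operatorname{tr}(M_k^{-1}M_{k+1})>\operatorname{tr}(M_{k-1}^{-1}M_k)$. So \eqref{tr} is positive.

For $p=1$, write $b=(b_\omega,b_\alpha)^T$. Then
\[
b^Tr_t=b_\alpha/\alpha_{01}+(b_\omega-\omega_0b_\alpha/\alpha_{01})\sigma_t^{-2}.
\]
Its covariance with $\sigma_t^{-2}$ is positive, so $b_\omega/\omega_0>b_\alpha/\alpha_{01}$. Since $b^TEr_t=0$, the two entries have opposite signs. $\square$

\pf{Proof of Theorem 2} The difference of the two mean square error matrices is $E(\Delta\Delta^T+\Delta\hat h^T+\hat h\Delta^T)$. Lemma 1 now holds with some $q>2$. Choose $\gamma\in(0,1]$ with $2+\gamma<q$. By Lemma 3,
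\begin{align*}
\Delta\Delta^T&=(\bar K\bar u)(\bar K\bar u)^T+O(\tau^2\zeta^{2+\gamma}),\\
\Delta\hat h^T&=\bar K\bar u\,\bar a^T+\bar K\bar u\,h_2^T+\Delta_3\bar a^T+O(\tau^2\zeta^{2+\gamma}+\tau^3\zeta^2).
\end{align*}
The remainders have mean $o(n^{-2})$ by \eqref{mom}.

In the triple sum for $E(\bar K\bar u\,\bar a^T)$, a term vanishes unless its largest time index occurs at least twice. Hence
\begin{equation}\label{cubic}
\begin{split}
n^2E(\bar K\bar u\,\bar a^T)\to{}&\mu_3E(K_tu_ta_t^T)+\nu\sum_{k\ge1}E(K_ku_ka_0^Te_0)\\
&+\nu\sum_{k\ge1}E\{(K_ku_0+K_0u_k)a_k^Te_0\}.
\end{split}
\end{equation}
All other terms are sums of products of four averages and are $O(\tau^2\zeta^2)$. After multiplication by $n^2$ they are uniformly integrable, by \eqref{mom}. Their limits are therefore Gaussian fourth moments, which are sums over pairings of products of the covariances \eqref{cov}. By \eqref{orth}, a pairing of $\bar a$ with $\bar K$, $\bar u$ or $Q$ contributes zero. The contributions are as follows.
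\begin{itemize}
\item $(\bar K\bar u)(\bar K\bar u)^T$ gives $bb^T+\Omega$.
\item In $\bar K\bar u\,h_2^T$, the factor $\bar a$ must be paired with $\av{ar^T}$. This gives $b\,b_Q^T$.
\item In the product of \eqref{d1} with $\bar a^T$, the factor $\bar a^T$ must be paired with the average in angle brackets. This gives $\sum_kE\{(\varphi_k-\nu K_ku_k)a_0^Te_0\}$.
\item In the product of \eqref{d2} with $\bar a^T$, the two factors $\bar a$ must be paired, and their covariance is $V$. Since $r_k^TV=\nu a_k^T$, the result cancels the second line of \eqref{cubic}.
\item In the product of \eqref{d3} with $\bar a^T$, only terms with a second factor $\bar a$ contribute. They give
\[
\bigl[2W[b]+2\nu E(W[u_t]K_t)-\nu E(K_t^2)+6\nu E\{(r_t^Tu_t)a_tr_t^T\}\bigr]V.
\]
\end{itemize}
By \eqref{orth} and the identity $2W[u_t]a_t=K_tu_t+2(r_t^Tu_t)a_t$,
\[
E(W[u_t]K_t)=-2E(W[u_t]a_tr_t^T)=-E(K_tu_tr_t^T)-2E\{(r_t^Tu_t)a_tr_t^T\}.
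\]
The last contribution therefore equals $BV-2\nu^2E(K_tu_ta_t^T)$. Adding up gives $n^2E(\Delta\hat h^T)\to\Lambda$. Finally, $n\cM(\QML)\to V$ because $\hat h=\bar a+O(\tau^2)$. $\square$

\pf{Proof of Theorem 3} Construct all the processes from the same innovations. Both $Y_t$ and $Y_t-Y_t^{(m)}$ increase with each coordinate of $\theta_0$.

(i) Any prescribed moment of $Y_t$ is finite once the lag coefficients are small enough. The functions $r,a,g,K,\varphi$ of $y$, and their gradients, are then bounded by a fixed polynomial in $|y|$. By monotonicity and the proof of Lemma 1, the series in $\Lambda$ converge uniformly. By dominated convergence, $D$ tends to the value of its formula at zero lag coefficients.

At that point $\sigma_t^2$ is constant, so $u_t$, $b$, $\varphi_t$ and $\Omega$ vanish, and $\Lambda=-\nu E(K_t^2)V$. Since $\Gamma K_t$ is symmetric, $K_tV=VK_t^T$. Hence
\[
D\to D_0=-2\nu E(K_tVK_t^T)\le0.
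\]
At the same point, $z_0=1$ and $z_j=e_{t-j}/\sqrt\nu$, $1\le j\le p$, form an orthonormal basis of the span of the entries of $r_t$. The entry of $a_t$ for lag $j$ is $z_j/\sqrt\nu$. The lag block of $V$ is therefore the identity, and for $j,k\ge1$,
\[
(D_0)_{jk}=-8\nu\sum_{i=0}^pE\{(z_jz_i)^\perp(z_kz_i)^\perp\}.
\]
Here $(z_jz_0)^\perp=0$, $(z_jz_i)^\perp=z_jz_i$ for $i\ne0,j$, and
\[
(z_j^2)^\perp=z_j^2-\mu_3\nu^{-3/2}z_j-1.
\]
The last variable has second moment $\mu_4/\nu^2-\mu_3^2/\nu^3-1$, which is positive because $z_j$ has at least three support points. The sum over $i$ is zero for $j\ne k$. For $j=k$ it is this second moment plus $p-1$. This proves \eqref{gain}.

(ii) By monotonicity, the bounds of Lemma 1 at $\theta_*$ hold uniformly along the path near $\theta_*$. Thus $b$, $\Lambda$ and $V$ stay bounded. By Fatou's lemma it suffices to show that $E(c^TK_tu'+c^TK'u_t)^2=\infty$ at $\theta_*$.

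Suppose not. Since $K'$ is bounded, Fubini's theorem gives $E'(c^TK_tu')^2<\infty$ for almost every value of $Y_{t-1}$. By Lemma 2, the span of the corresponding vectors $K_t^Tc$ contains $\lambda$. Hence $\lambda^Tu'\in L^2$, and so $\lambda^Tg'\in L^2$. By \eqref{lambda} this contradicts $EX_t^8=\infty$. $\square$

\pf{Proof of Theorem 4} Put $s=\kappa/2\in(1,2)$ and $\tilde\theta=\Pi\LS$. The bound \eqref{mom} holds for every $q\in(1,s)$. Call a quantity \emph{negligible} if it is $O(n^{-s-\epsilon})$ for some $\epsilon>0$. We show that
\begin{equation}\label{goal}
c^T\{\cM(\EF)-\cM(\QML)\}c-n^{-1}E\chi(\tilde\theta)
\end{equation}
is negligible and that $E\chi(\tilde\theta)=n^{1-s+o(1)}$. Since $n\cM(\QML)\to V$, this proves the theorem.

\emph{Step 1: linearization.} Let $L(\theta)=n^{-1}\sum_tc^Ta_t(\theta)e_t$. If $\tau\le\epsilon_0$, then by \eqref{T} the function $c^T\{T_n(\theta)-\theta_0\}-L(\theta)$ and its derivative are $O(\tau^2)$. The difference of the squares of its two terms therefore has Lipschitz constant $O(\tau^3)$. Since $\tilde\theta-\QML=O(\zeta)$,
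\[
\{c^T(\EF-\theta_0)\}^2-(c^T\hat h)^2=L(\tilde\theta)^2-L(\QML)^2+O(\tau^3\zeta).
\]
This is trivially true also for $\tau>\epsilon_0$. The remainder has mean at most $n^{-5/2+1/s+o(1)}$, which is negligible because $s+1/s<5/2$.

The derivative of $a_t(\theta)$ at $\theta_0$ is $K_t$, so $L(\QML)=c^T(\bar a+\bar K\bar a)+O(\tau^3)$. As in \eqref{cubic}, a product of three light averages $\bar f$ has mean $O(n^{-2})$. Hence
\[
EL(\QML)^2=c^TVc/n+O(n^{-2}).
\]

\emph{Step 2: smoothing.} Let $w$ be the sample mean of
\[
w_t=(\sigma_t^2Y_{t-1}e_t,\;Y_{t-1}Y_{t-1}^T-\cU),
\]
and write $w=(w^{\rm I},w^{\rm II})$. By Lemma 1, $E|w|^q\le Cn^{1-q}$ for $1<q<s$. If $\tau\le\epsilon_0$, then $\cU_n\ge\omega_0^2G_n(\theta_0)\ge c_0I$ for a constant $c_0>0$, which we take smaller than the eigenvalues of $\cU$. On this event
\[
\tilde\theta=\Psi(w):=\Pi\bigl(\theta_0+[\cU+w^{\rm II}]^{-1}w^{\rm I}\bigr),
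\]
where $[\,\cdot\,]$ is the Euclidean projection on the convex set of symmetric matrices $M\ge c_0I$.

Let $N=n^\beta$ with $0<3\beta<2-s$. Composing $\Psi$ with the projection on the ball of radius $N$ gives a $CN$-Lipschitz map, which is smooth in a fixed neighbourhood of $0$. Convolve this map with a smooth kernel of width $N^{-2}$, and join the result to $\Psi$ near $0$ by a fixed cutoff function. We obtain a $\Theta$-valued map $\Psi_n$ whose first two derivatives are $O(N^3)$. It equals $\Psi$ in a fixed neighbourhood of $0$ and is within $C/N$ of $\Psi$ on the ball. Therefore
\[
|\tilde\theta-\Psi_n(w)|\le C(N^{-1}|w|^q+\tau^2),\qquad1<q<s.
\]
Take $q$ close to $s$ and use \eqref{mom}. It follows that replacing $\tilde\theta$ by $\Psi_n(w)$ changes $EL(\tilde\theta)^2$ and $n^{-1}E\chi(\tilde\theta)$ negligibly.

\emph{Step 3: decoupling.} We use the device of deleting dependent neighbours, which goes back to Stein (1972). Let $m=\lceil\log^2n\rceil$. In this step we replace $Y_{t-1}$ by $Y_{t-1}^{(m)}$ in $w_t$ and $a_t(\theta)$. By Lemma 1, this changes the expectations involved by less than any power of $n$. Both $w_t$ and the random function $\phi_t(x)=c^Ta_t(\Psi_n(x))e_t$ now depend only on $\varepsilon_{t-m},\ldots,\varepsilon_t$. Put $f_{ij}=\phi_i\phi_j$, so that
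\[
L(\Psi_n(w))^2=n^{-2}\sum_{i,j}f_{ij}(w).
\]
For fixed $x$, we have $E\phi_i(x)=0$, and $Ef_{ij}(x)=0$ if $i\ne j$. Write $v(x)=Ef_{ii}(x)$.

Suppose $|i-j|\le3m$. Obtain $w^\circ$ from $w$ by deleting the terms whose index is within $m$ of $i$ or $j$. Then $w^\circ$ is independent of the function $f_{ij}$, and $\|w-w^\circ\|_q=O(m/n)$. Hence
\[
Ef_{ij}(w)=I(i=j)Ev(w)+O(N^3m/n).
\]
There are $O(nm)$ such pairs.

Suppose $|i-j|>3m$, and let $w^i=n^{-1}\sum_{|t-i|\le m}w_t$, with $1\le t\le n$. The variables $f_{ij}(w-w^i)$, $f_{ij}(w-w^j)$ and $f_{ij}(w-w^i-w^j)$ have mean zero, because in each of them one of the functions $\phi_i,\phi_j$ is independent of everything else. Thus $Ef_{ij}(w)$ is the mean of a mixed second difference, and
\[
|Ef_{ij}(w)|\le CN^3E(|e_i||w^i|\,|e_j||w^j|)=O(N^3m^2/n^2),
\]
since the factors for $i$ and $j$ are independent.

Summing over all pairs gives $EL(\Psi_n(w))^2=n^{-1}Ev(w)+O(N^3m^2/n^2)$, and the error is negligible. For the original variables, $a_t(\theta)-a_t$ is orthogonal to $r_t$, so $\nu E\{c^Ta_t(\theta)\}^2=c^TVc+\chi(\theta)$. With Steps 1 and 2, this shows that \eqref{goal} is negligible.

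\emph{Step 4: the size of $E\chi$.} By Step 2 it suffices to treat $\chi(\Psi_n(w))$. This is at most $C\min(1,|w|^2)\le C|w|^q$, which gives the upper bound $n^{1-s+o(1)}$.

By Lemma 2, $E(c^TK_th)^2$ is at least a positive multiple of $(\lambda^Th)^2$. For small $|w|$ we have $\Psi_n(w)-\theta_0=\bar g+O(|w|^2)$. Hence, for some $c_1>0$ and small $|w|$,
\begin{equation}\label{low}
\chi(\Psi_n(w))\ge c_1(\lambda^T\bar g)^2-C|w|^4.
\end{equation}
Let $\eta=n^{-\epsilon}$ with $0<\epsilon<1-1/s$. Define the convex function $\Phi$ by $\Phi(x)=x^2$ for $|x|\le\eta$ and $\Phi(x)=2\eta|x|-\eta^2$ otherwise. The $\lambda^Tg_te_t$ are martingale differences, so Doob's inequality gives
\[
E\Phi(\lambda^T\bar g)\ge\eta^2P\bigl(\max_{t\le n}|\lambda^Tg_te_t|>2n\eta\bigr).
\]
By \eqref{lambda}, $P(|\lambda^Tg_te_t|>y)\ge y^{-s-o(1)}$. The variables $\lambda^Tg_t^{(m)}e_t$ are independent when $t$ runs through the multiples of $m+1$. They all differ from $\lambda^Tg_te_t$ by at most 1, outside an event whose probability is smaller than any power of $n$. It follows that
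\[
E\Phi(\lambda^T\bar g)\ge\eta^{2-s}n^{1-s-o(1)}.
\]
On the other hand, $\Phi(x)\le2\eta|x|$ and the bound on $E|w|^q$ give
\begin{align*}
E\{\Phi(\lambda^T\bar g)I(|w|>\sqrt\eta)\}&\le\eta^{(3-s)/2}n^{1-s+o(1)},\\
E\{|w|^4I(|w|\le\sqrt\eta)\}&\le\eta^{2-s/2}n^{1-s+o(1)}.
\end{align*}
Both exponents of $\eta$ exceed $2-s$. Now integrate \eqref{low} over $\{|w|\le\sqrt\eta\}$, using $\chi\ge0$ and $x^2\ge\Phi(x)$. We get $E\chi(\Psi_n(w))\ge\eta^{2-s}n^{1-s-o(1)}$. Since $\epsilon$ is arbitrarily small, the proof is complete. $\square$

\pf{Proof of Theorem 5} (i) If $\tau\le\epsilon_0$, then $T_n$ fixes $\QML$ and has Lipschitz constant $O(\tau)$. With Lemma 3 and compactness, this gives
\[
\hat\theta_n^{[3]}-\QML=O\{\tau^3\min(1,\zeta)\}
\]
for every sample. Both estimators are within $O(\tau)$ of $\theta_0$. The mean square errors therefore differ by $O(E\tau^4\zeta)=o(n^{-2})$.

(ii) Regard the last expression in \eqref{bias} as a function of the parameter and of the law of $Y_{t-1}$. When the parameter moves in the direction $v$, the derivatives of $r$, $\Gamma^{-1}$ and $r^T\Gamma^{-1}r$ are $-(r^Tv)r$, $2W[v]\Gamma^{-1}$ and $r^TKv$. The derivative of $b$ is therefore
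\[
2W[v]b+2\nu E\{(r_t^Tu_t)a_tr_t^T\}v+2\nu E(a_tr_t^TK_t)v=Bv,
\]
by \eqref{orth}. When mass is added to the law at the point $Y_{t-1}$, the derivative is
\[
-a_tr_t^Tb-2\nu a_tr_t^Tu_t+2\nu E'\bigl[a'\{(g_t^Tr')(r_t^Tg')-(a_t^Tr')^2\}\bigr].
\]
This equals $\varphi_t$, because
\[
W[a_t]u_t=E'\{a'(a_t^Tr')(u_t^Tr')\},\qquad E'(K'g_tr_t^Tu')=-2E'\{a'(g_t^Tr')(r_t^Tu')\}.
\]
The statistic $\hat b_n$ is a smooth function of finitely many sample means evaluated at $\hat\theta_n^{[3]}$. For $\zeta\le\epsilon_0$ their second derivatives in the parameter are bounded, so Taylor's formula gives $\hat b_n=b+B\bar a+\av\varphi+O(\zeta^2)$. Moreover, $\hat b_n$ is bounded whenever $\tau\le\epsilon_0$, because both sets of sample leverages are nonnegative and average to $p+1$. Thus, for large $n$ and every sample,
\[
\Delta^\sharp:=\hat\theta_n^\sharp-\QML=n^{-1}(b+B\bar a+\av\varphi)+O(n^{-1}\zeta^{3/2}+\tau^3\zeta),
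\]
and also $\Delta^\sharp=O(n^{-1}+\tau^3)$. Hence $n\Delta^\sharp\to b$ in $L^2$.

Lemma 3 gives $nE\hat h\to b_Q$. Using $\hat h=\bar a+O(\tau^2)$ and \eqref{mom} with $q>3/2$, we obtain
\[
n^2E(\Delta^\sharp\hat h^T)\to b\,b_Q^T+BV+\sum_{k\ge1}E(\varphi_ka_0^Te_0).
\]
This is $\Lambda$, since $\mu_3=8=2\nu^2$ under normality. The stated limit follows. It satisfies \eqref{gain} because $\Omega\to0$ in the proof of Theorem 3(i).

Finally, suppose that $c^T\Omega c=0$ for a regular $c$. Then $c^TK_tu'=-c^TK'u_t$ almost surely, so $c^TK_tu'$ is an essentially bounded function of the independent copy for almost every $Y_{t-1}$. As in the proof of Theorem 3(ii), $\lambda^Tg'$ is then bounded. This contradicts \eqref{lambda} for normal innovations. Hence $c^T\Omega c>0$. $\square$

\section*{6. References}

\begin{itemize}
\item[] Basrak, B., Davis, R. A. and Mikosch, T. (2002). Regular variation of GARCH processes. {\it Stoch. Proc. Appl.} 99, 95--115.
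\item[] Bose, A. and Mukherjee, K. (2003). Estimating the ARCH parameters by solving linear equations. {\it J. Time Ser. Anal.} 24, 127--136.
\item[] Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. {\it J. Econometrics} 52, 115--127.
\item[] Carroll, R. J., Wu, C. F. J. and Ruppert, D. (1988). The effect of estimating weights in weighted least squares. {\it J. Amer. Statist. Assoc.} 83, 1045--1054.
\item[] Chandra, S. A. (2008). Efficiency and influence function of estimators for ARCH models. arXiv:0812.0837.
\item[] Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. {\it Econometrica} 50, 987--1007.
\item[] Francq, C. and Zako\"{\i}an, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. {\it Bernoulli} 10, 605--637.
\item[] Fryzlewicz, P., Sapatinas, T. and Subba Rao, S. (2008). Normalized least-squares estimation in time-varying ARCH models. {\it Ann. Statist.} 36, 742--786.
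\item[] Godambe, V. P. (1985). The foundations of finite sample estimation in stochastic processes. {\it Biometrika} 72, 419--428.
\item[] Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. {\it Ann. Math. Statist.} 41, 783--801.
\item[] Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. {\it Acta Math.} 131, 207--248.
\item[] Linton, O. (1997). An asymptotic expansion in the GARCH(1,1) model. {\it Econometric Theory} 13, 558--581.
\item[] Pfanzagl, J. and Wefelmeyer, W. (1978). A third-order optimum property of the maximum likelihood estimator. {\it J. Multivariate Anal.} 8, 1--29.
\item[] Robinson, P. M. (1988). The stochastic difference between econometric statistics. {\it Econometrica} 56, 531--548.
\item[] Rothenberg, T. J. (1984). Approximate normality of generalized least squares estimates. {\it Econometrica} 52, 811--825.
\item[] Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. {\it Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 2, 583--602.
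\item[] Wu, W. B. (2007). Strong invariance principles for dependent random variables. {\it Ann. Probab.} 35, 2294--2320.
\end{itemize}

\end{document}
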